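# SHARP CONDITIONS ON THE EXTRAPOLATION PARAMETER OF A TSENG-TYPE PROJECTION ALGORITHM IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoa and Thang extrapolated the projection step of Tseng's method with a parameter $\theta_k\ge0$, which they required to be summable. We ask how large this parameter may be. Consider first monotone $L$-Lipschitz problems, a step size $\lambda$ with $0<\lambda L<1$, and no Halpern anchor. Without constraints, a constant $\theta$ is safe exactly when $(1+\theta)^2+\lambda^2L^2<2$. With constraints, a nonincreasing sequence $\{\theta_k\}$ gives weak convergence for every solvable problem in $\ell^2$ if and only if $\sum\theta_k^2<\infty$. Every constant $\theta>0$ causes geometric divergence in dimension at most six, however small the step size. The divergent orbits are feasible, so no retraction onto the feasible set can help. With Halpern weights $(k+2)^{-\beta}$, $0<\beta\le1$, the critical decay exponent of $\theta_k$ is $\beta/2$. For monotone problems, a computable safeguard restores the whole unconstrained range.

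*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, equilibrium problem, Tseng's method, extrapolation, Halpern iteration.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. Given a mapping $F$, we consider the variational inequality

$$(VIP)\qquad \text{find } p\in C \text{ with } \langle F(p),x-p\rangle\ge0\quad\forall x\in C.$$

For monotone Lipschitz $F$, Korpelevich's method [7] solves this problem with two projections per iteration. Tseng [11] replaced the second projection by an explicit correction. For equilibrium problems and multivalued variational inequalities, Khoa and Thang [6] proposed a variant which, with exact projections, reads

$$
\begin{cases}
\bar x^k=R(x^k),\qquad y^k=P_C(\bar x^k-\lambda_ku^k),\\
z^k=y^k+\theta_k(y^k-\bar x^k)+\lambda_k(u^k-v^k),\\
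x^{k+1}=t_kx^0+(1-t_k)z^k.
\end{cases}\tag{1}
$$

Here $u^k\in F(\bar x^k)$, $v^k\in F(y^k)$, $R$ is a retraction onto $C$, and the last line is Halpern's anchoring [5]. The distinctive term is $\theta_k(y^k-\bar x^k)$. The conditions in [6] force $\sum\theta_k<\infty$ and $\theta_k=o(t_k)$, so this term fades quickly. *Can $\theta_k$ be kept constant, and if not, how slowly may it decay?*

Related results suggest that a small constant should be harmless. Tseng's whole step can be relaxed [3], and the factor may be any positive number below $2/(1+\lambda L)$ [4]. In the forward-reflected-backward method [8] for monotone variational inequalities, Ou, Themelis and Latafat [9] allow any weight above $1/2$ on the correction, with suitable steps. On the other hand, Solodov and Svaiter [10] showed that arbitrary errors of fixed relative size can destroy the convergence of the proximal point method. The extra term in (1) is not an arbitrary error, since it prolongs the step that the method has just taken. We know of no earlier necessary condition for it.

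We find that the answer depends on the presence of constraints. In (a)–(c), $F$ is monotone and $L$-Lipschitz, a solution exists, $\lambda_k\equiv\lambda\in(0,1/L)$, and $t_k\equiv0$.

- **(a)** For $C=H$, a constant $\theta\ge0$ gives weak convergence for all problems if and only if $(1+\theta)^2+\lambda^2L^2<2$. A safeguard extends this range to every $C$ (Theorem 3.5 and Remark 3.6).
- **(b)** Without the safeguard, every constant $\theta>0$ gives geometric divergence for some problem of dimension at most six (Theorem 4.4).
- **(c)** A nonincreasing sequence $\theta_k\ge0$ gives weak convergence for all problems in $\ell^2$ if and only if $\sum\theta_k^2<\infty$ (Corollary 4.5).
- **(d)** For the anchored method, $\theta_k=o(\sqrt{t_k})$ suffices for strong convergence, also for the pseudomonotone equilibrium problems of [6]. For $t_k=(k+2)^{-\beta}$, the exponent $1/2$ is optimal (Theorems 3.4 and 4.6, Example 5.2).

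The sufficient conditions follow from short estimates. The main work is their necessity, which we prove with orbits that never leave $C$.

Section 2 collects three standard lemmas. Section 3 contains the convergence theorems, and Section 4 constructs the divergent orbits. Section 5 gives two examples.

## 2. Preliminaries

We write $N_C(y)$ for the normal cone to $C$ at $y$. Thus $y=P_C(x)$ if and only if $y\in C$ and $x-y\in N_C(y)$. The space $\mathbb C^n$ is regarded as a real Hilbert space.

**Definition.** A *retraction* is a map $R:H\to C$ with $\|R(x)-p\|\le\|x-p\|$ for all $x\in H$ and $p\in C$.

This is the property of Procedure A used in [6], and $P_C$ has it too. Every retraction is the identity on $C$.

**Lemma 2.1** ([1]). *Let $a_k,\beta_k,c_k\ge0$ satisfy $a_{k+1}\le(1+\beta_k)a_k-c_k$ and $\sum\beta_k<\infty$. Then $\{a_k\}$ converges and $\sum c_k<\infty$.*

**Lemma 2.2** (Opial; see [1]). *Let $\emptyset\ne S\subset H$. Suppose that $\|x^k-p\|$ converges for every $p\in S$ and that all weak cluster points of $\{x^k\}$ lie in $S$. Then $\{x^k\}$ converges weakly to a point of $S$.*

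**Lemma 2.3** ([12]). *Let $a_k\ge0$ and $a_{k+1}\le(1-s_k)a_k+s_k\Gamma_k$, where $s_k\in[0,1]$, $\sum s_k=\infty$ and $\limsup\Gamma_k\le0$. Then $a_k\to0$.*

## 3. Algorithm and convergence theorems

In this section $F:C\to2^H$ has nonempty values, and $S\subset C$ is a nonempty closed convex set with the following properties.

$\mathcal H_1$. $\langle u,x-p\rangle\ge0$ for all $x\in C$, $u\in F(x)$ and $p\in S$.

$\mathcal H_2$. If $y^k\in C$, $y^k\rightharpoonup q$, $w^k\in F(y^k)+N_C(y^k)$ and $w^k\to0$, then $q\in S$.

*Remark 3.1.* (i) Both properties hold when $F$ is single-valued, monotone and Lipschitz and $S\neq\emptyset$ is the solution set of $(VIP)$. By Minty's lemma, $S=\{p\in C:\langle F(x),x-p\rangle\ge0\ \forall x\in C\}$. For $\mathcal H_2$, pass to the limit in $\langle F(x),x-y^k\rangle\ge\langle w^k,x-y^k\rangle$.

(ii) They also hold for $F(x)=\partial_2f(x,\cdot)(x)$ under assumptions $(\mathcal T_1)$–$(\mathcal T_4)$ of [6], with $S$ the set of equilibria. This set is closed and convex by the bifunction version of Minty's lemma (cf. [2]). Pseudomonotonicity gives $\langle u,p-x\rangle\le f(x,p)\le0$. Property $\mathcal H_2$ follows from $f(y^k,x)\ge\langle w^k,x-y^k\rangle$ and the weak upper semicontinuity of $f(\cdot,x)$.

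**Algorithm 3.2.** Choose $x^0\in C$, a retraction $R$, and parameters $\lambda_k>0$, $\theta_k\ge0$. Choose one of two modes:

- *unanchored:* $t_k\equiv0$;
- *anchored:* $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$.

**Step 1.** Put $\bar x^k=R(x^k)$.

**Step 2.** Pick $u^k\in F(\bar x^k)$ and put $y^k=P_C(\bar x^k-\lambda_ku^k)$.

**Step 3.** Pick $v^k\in F(y^k)$, define $z^k$ and $x^{k+1}$ by (1), and repeat with $k+1$.

We write $d^k=\bar x^k-y^k$ and $e^k=\lambda_k(u^k-v^k)$. Throughout this section we assume that, for some $\nu\in(0,1)$,

$$\inf_k\lambda_k>0,\qquad \|e^k\|\le\nu\|d^k\|\quad\text{for all large }k.\tag{2}$$

For a single-valued $L$-Lipschitz mapping and a constant step $\lambda<1/L$, we may take $\nu=\lambda L$. The adaptive rule of [6] is

$$\lambda_{k+1}=\min\Big\{\frac{\nu_0\|d^k\|}{\|u^k-v^k\|},\ \lambda_k+\rho_k\Big\},\qquad \rho_k>0,\quad\sum\rho_k<\infty,\tag{3}$$

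where the first entry is omitted if $u^k=v^k$. In the setting of [6], these steps have a positive limit [6, Lemma 3.4(i)]. Hence (2) holds for every $\nu\in(\nu_0,1)$.

**Lemma 3.3.** *Let $\{\theta_k\}$ be bounded, $\beta_k\ge0$ and $\delta>0$. Suppose that for all large $k$,*

$$\|z^k-p\|^2\le(1+\beta_k)\|\bar x^k-p\|^2-\delta\|d^k\|^2\qquad\forall p\in S.\tag{4}$$

(i) *In the unanchored mode, if $\sum\beta_k<\infty$, then $\{x^k\}$ converges weakly to a point of $S$.*

(ii) *In the anchored mode, if $\limsup\beta_k/t_k<2$, then $x^k\to P_S(x^0)$.*

*Proof.* Suppose that $d^k\to0$ and $x^{k+1}\rightharpoonup q$ along a subsequence. Along it,

$$z^k-y^k=e^k-\theta_kd^k\to0,\qquad x^{k+1}-z^k=\frac{t_k}{1-t_k}(x^0-x^{k+1})\to0.$$

Since $(d^k-e^k)/\lambda_k\in F(y^k)+N_C(y^k)$, property $\mathcal H_2$ gives $q\in S$.

(i) We have $\|\bar x^k-p\|\le\|x^k-p\|$. By Lemma 2.1, $\|x^k-p\|$ converges for each $p\in S$, and $d^k\to0$. The preceding observation and Lemma 2.2 give the claim.

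(ii) Put $p=P_S(x^0)$ and $a_k=\|x^k-p\|$. Choose $\sigma\in(0,1)$ with $\beta_k\le2(1-\sigma)t_k$ for large $k$. Then $(1-t_k)\sqrt{1+\beta_k}\le1-\sigma t_k$. Hence $a_{k+1}\le(1-\sigma t_k)a_k+t_ka_0$, and $\{x^k\}$ is bounded. Moreover,

$$a_{k+1}^2\le(1-t_k)^2\|z^k-p\|^2+2t_k\langle x^0-p,x^{k+1}-p\rangle\le(1-\sigma t_k)a_k^2+t_k\Gamma_k,$$

where

$$\Gamma_k=2\langle x^0-p,x^{k+1}-p\rangle-\delta(1-t_k)^2\|d^k\|^2/t_k.$$

Suppose that $\Gamma_k\ge\varepsilon>0$ along a subsequence. Then $d^k\to0$ along it, and a further subsequence of $x^{k+1}$ converges weakly to some $q\in S$. This gives $2\langle x^0-p,q-p\rangle\ge\varepsilon$, contrary to $p=P_S(x^0)$. Thus $\limsup\Gamma_k\le0$, and Lemma 2.3 applies. □

**Theorem 3.4.** *Assume $\mathcal H_1$, $\mathcal H_2$ and (2).*

(i) *In the unanchored mode, if $\sum\theta_k^2<\infty$, then $\{x^k\}$ converges weakly to a point of $S$.*

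(ii) *In the anchored mode, if $\limsup\theta_k^2/t_k<2(1-\nu^2)/\nu^2$, then $x^k\to P_S(x^0)$.*

*Proof.* In both cases $\theta_k\to0$. Fix $\gamma\in(0,1-\nu^2)$ and put $\delta=(1-\nu^2-\gamma)/2$. Take $k$ so large that (2) holds and $4\theta_k\le\delta$, and omit the index.

Let $w=d-e$ and $\tilde z=\bar x-(1+\theta)w$, so that $z=\tilde z-\theta e$. Since $w\in\lambda v+N_C(y)$, we have $\langle w,y-p\rangle\ge0$ for $p\in S$. Also $2\langle w,d\rangle-\|w\|^2=\|d\|^2-\|e\|^2$ and $\|w\|\le2\|d\|$. Therefore

$$
\begin{aligned}
\|\tilde z-p\|^2&\le\|\bar x-p\|^2-(1+\theta)\big(\|d\|^2-\|e\|^2-\theta\|w\|^2\big)\\
&\le\|\bar x-p\|^2-(\gamma+\delta)\|d\|^2.
\end{aligned}
$$

By the Cauchy–Schwarz inequality,

$$\|z-p\|^2\le\big(\|\tilde z-p\|+\theta\nu\|d\|\big)^2\le\Big(1+\frac{\nu^2\theta^2}{\gamma}\Big)\big(\|\tilde z-p\|^2+\gamma\|d\|^2\big).$$

Thus (4) holds with $\beta_k=\nu^2\theta_k^2/\gamma$. Apply Lemma 3.3, taking $\gamma$ close to $1-\nu^2$ in case (ii). □

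The next theorem replaces a prescribed decay rate by a computable test. Inequality (6) in its proof is a form of inequality (12) in [6].

**Theorem 3.5.** *Assume $\mathcal H_1$, $\mathcal H_2$ and (2), and let $F$ be monotone. Let $\theta\ge0$ satisfy $(1+\theta)^2+\nu^2<2$, and suppose that for all large $k$,*

$$\theta_k\le\theta,\qquad\theta_k\lambda_k\langle u^k,d^k\rangle\le\theta\|d^k\|^2.\tag{5}$$

*Then $\{x^k\}$ converges weakly to a point of $S$ in the unanchored mode, and strongly to $P_S(x^0)$ in the anchored mode.*

*Proof.* Put $n=d^k-\lambda_ku^k\in N_C(y^k)$ and

$$h=\bar x^k-z^k=\theta_k\lambda_ku^k+\lambda_kv^k+(1+\theta_k)n.$$

For $p\in S$, we have $\langle u^k,\bar x^k-p\rangle\ge0$ and $\langle h-\theta_k\lambda_ku^k,y^k-p\rangle\ge0$. Hence $\langle h,\bar x^k-p\rangle\ge\langle h-\theta_k\lambda_ku^k,d^k\rangle$. Since $h-d^k=\theta_kd^k-e^k$, it follows that

$$\|z^k-p\|^2\le\|\bar x^k-p\|^2-\|d^k\|^2+\|\theta_kd^k-e^k\|^2+2\theta_k\lambda_k\langle u^k,d^k\rangle.\tag{6}$$

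Monotonicity gives $\langle d^k,e^k\rangle\ge0$. Thus (4) holds with $\beta_k=0$ and $\delta=2-(1+\theta)^2-\nu^2$, and Lemma 3.3 applies. □

*Remark 3.6.* If $C=H$, then $\lambda_ku^k=d^k$, so (5) only asks that $\theta_k\le\theta$. The resulting range is exact. For $F(x)=i\omega x$ on $\mathbb C$, we have $z^k=G_kx^k$, where

$$G_k=1-i(1+\theta_k)\lambda_k\omega-\lambda_k^2\omega^2,\qquad |G_k|^2=1+\lambda_k^2\omega^2\big((1+\theta_k)^2+\lambda_k^2\omega^2-2\big).\tag{7}$$

Take $\omega=L$, $x^0\ne0$ and constant parameters with $(1+\theta)^2+\lambda^2L^2\ge2$. Then the unanchored iterates do not tend to the unique solution $0$.

## 4. Divergence for constrained problems

In this section $L>0$ is arbitrary, and **$\{\lambda_k\}$ is any positive, nondecreasing, bounded sequence**. This includes constant steps. It also includes rule (3), which gives $\lambda_{k+1}=\lambda_k+\rho_k$ whenever $L(\lambda_0+\sum\rho_k)\le\nu_0$. After rescaling $F$, we may assume that $0<\ell\le\lambda_k\le1$ for all $k$.

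Call a problem *admissible* if $F:H\to H$ is monotone and $L$-Lipschitz, $0\in C$ and $F(0)=0$. Such a problem has the solution $0$. Call an orbit *feasible* if $x^k\in C$ for every $k$. A feasible orbit does not depend on $R$.

A *conic run from time $k_1$* consists of an admissible problem, with $C$ a cone and $F$ positively homogeneous, and a feasible unanchored orbit $\{x^k\}_{k\ge k_1}$ such that

$$x^{k_1}\ne0,\qquad\langle x^{k_1},x^k\rangle\ge0,\qquad\langle x^{k_1},y^k\rangle\ge0\qquad(k\ge k_1).$$

Multiplying the orbit by a positive number gives another conic run. An orthogonal sum of conic runs from time $k_1$ is also a conic run, provided that the initial norms are square summable.

The idea of the construction is as follows. Tseng's correction pushes the iterate slightly into $C$, and the next projection returns it to the boundary. With extrapolation, this round trip leaves a displacement of order $\theta_k\|d^k\|$, always in the same direction.

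Let $b>0$ be small, and let $\Omega$ be a diagonal $n\times n$ matrix with entries $\omega_j\in(0,b^4]$. For $x=(\xi,\eta,s,\zeta)\in\mathbb C^n\times\mathbb C^n\times\mathbb R\times\mathbb R$, define

$$
\begin{aligned}
F(x)&=\big(i\Omega\xi-b\eta,\ \ b\xi+(b-ib^3)\eta,\ \ b(\zeta+s+\|\eta\|),\ \ -bs\big),\\
C&=\{x:\ s\ge b^{3/2}\|\eta\|\}.
\end{aligned}\tag{8}
$$

The mapping $F$ is positively homogeneous and $5b$-Lipschitz. It is monotone because

$$\langle F(x)-F(x'),x-x'\rangle=b\big(\|\eta-\eta'\|^2+(s-s')^2+(s-s')(\|\eta\|-\|\eta'\|)\big)\ge0.$$

**Lemma 4.1.** *Let $0\le\theta_k\le\bar\theta<\sqrt2-1$. There are $b\in(0,1)$ and $c\in(0,b^4]$, depending only on $\ell$, $\bar\theta$ and $L$, with the following property. For every $n$, every $\Omega$ as above, and every $\xi^0\in\mathbb C^n$ with nonzero entries, problem (8) has a conic run $x^k=(\xi^k,\eta^k,s^k,\zeta^k)$ from time $0$ with $\|x^0\|\le\|\xi^0\|/c$, $\zeta^0>0$ and*

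$$|\xi_j^{k+1}|\ge\exp(c\theta_k\omega_j-\omega_j^2)\,|\xi_j^k|,\qquad\zeta^{k+1}\ge\zeta^k+c\theta_k\|\Omega\xi^k\|.\tag{9}$$

*Proof.* The constants in $O(\cdot)$ below are absolute. We take $b\le L/5$ sufficiently small in terms of $\ell$ and $\bar\theta$.

For $\mu\in[\ell,1]$, call $x$ *$\mu$-regular* if all $\xi_j\ne0$ and

$$\eta_j=ib\omega_jr_j\xi_j,\qquad r_j=a_j-ib^3q_j,\qquad s=b^2\sigma\|\Omega\xi\|,\qquad b^{3/2}\zeta\ge3\|\xi\|,\tag{10}$$

where the real numbers $a_j,q_j,\sigma$ satisfy

$$a_j\in[0.54\mu^2,\,1.05\mu^2],\qquad q_j,\sigma\in[0.05\ell^3,\,1.1\mu^3].\tag{11}$$

Such a point satisfies $\|\eta\|\le2b\|\Omega\xi\|\le2b^5\|\xi\|$ and $s\le2b^6\|\xi\|$. It belongs to $C$, since $s\ge(b\ell^3/40)\|\eta\|$.

We show that one step with $\lambda\in[\mu,1]$ and $\theta\in[0,\bar\theta]$ sends a $\mu$-regular point $x$ to a $\lambda$-regular point $x^+$.

*The projection.* Let $(\eta',s')$ be the two middle components of $x-\lambda F(x)$. Then

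$$\|\eta'\|\le\lambda b\|\xi\|+2\|\eta\|\le2\lambda b\|\xi\|,\qquad -s'\ge\lambda b\zeta-s\ge\lambda b(\zeta-\|\xi\|).$$

By (10), $\|\eta'\|\le-b^{3/2}s'$. Thus $(\eta',s')$ lies in the polar of the cone $\{s\ge b^{3/2}\|\eta\|\}$, and

$$y=(\xi-D,\ 0,\ 0,\ \zeta+\lambda bs),\qquad D=\lambda(i\Omega\xi-b\eta).$$

Substitution in (1) gives

$$
\begin{aligned}
\xi^+&=\xi-i\lambda\Omega\xi-(\theta-i\lambda\Omega)D,\\
\eta^+&=(-\theta+\lambda b-i\lambda b^3)\eta+\lambda bD,\\
s^+&=(-\theta+\lambda b-\lambda^2b^2)s+\lambda b\|\eta\|,\\
\zeta^+&=\zeta+\theta\lambda bs.
\end{aligned}\tag{12}
$$

*The bounds (11).* Put $h_j=\lambda\omega_j$, so that $D_j=ih_j(1-b^2r_j)\xi_j$. Then $\xi_j^+=g_j\xi_j$, where

$$g_j=1-ih_j-(i\theta h_j+h_j^2)(1-b^2r_j)=1+O(b^4).\tag{13}$$

The second line of (12) becomes

$$g_jr_j^+=\lambda^2+(-\theta+\lambda b-\lambda^2b^2-i\lambda b^3)r_j.$$

Taking real and imaginary parts, we obtain

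$$a_j^+=\lambda^2-\theta a_j+O(b),\qquad q_j^+=\lambda a_j-\theta q_j+O(b).$$

Next, $\|\eta\|=b\bar a\|\Omega\xi\|$ for some $\bar a$ between $\min_j|r_j|$ and $\max_j|r_j|$, and $|r_j|=a_j+O(b^3)$. Also $\|\Omega\xi^+\|=(1+O(b^4))\|\Omega\xi\|$. The third line of (12) therefore gives

$$\sigma^+=\lambda\bar a-\theta\sigma+O(b).$$

Recall that $\theta<0.42$ and $\mu\le\lambda$. Up to errors $O(b)$, the number $a_j^+$ lies in $[0.559\lambda^2,\lambda^2]$, while $q_j^+$ and $\sigma^+$ lie in $[0.078\ell^3,1.05\lambda^3]$. For small $b$, this proves (11) for $x^+$, with $\lambda$ in place of $\mu$.

*The inequality in (10).* By (13),

$$|g_j|^2=1+2\theta h_jb^5q_j+h_j^2\big[(1+\theta)^2-2+O(b)\big].\tag{14}$$

For small $b$, the bracket lies in $[-3/2,0]$. Hence $|g_j|\le1+2\theta b^5\omega_j$, and

$$\|\xi^+\|\le\|\xi\|+2\theta b^5\|\Omega\xi\|,\qquad\zeta^+\ge\zeta+\frac{\ell^4b^3}{20}\,\theta\|\Omega\xi\|.\tag{15}$$

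Since $\ell^4b^{9/2}/20\ge6b^5$ for small $b$, we get $b^{3/2}\zeta^+\ge3\|\xi^+\|$. Thus $x^+$ is $\lambda$-regular.

*Conclusion.* Put $c=\ell^4b^5/40$. For $0\le A\le1$ and $0\le B\le1/4$, we have $1+A-B\ge(1+A)(1-B)\ge e^{A/2-4B/3}$. So (14) gives

$$|g_j|^2\ge\exp(\theta h_jb^5q_j-2h_j^2)\ge\exp(2c\theta\omega_j-2\omega_j^2).$$

Together with (15), this proves (9) along any regular orbit.

Start from the $\lambda_0$-regular point with $a_j=\lambda_0^2$, $q_j=\sigma=\lambda_0^3$ and $\zeta^0=3b^{-3/2}\|\xi^0\|$. Then $\|x^0\|\le\|\xi^0\|/c$. Since $\{\lambda_k\}$ is nondecreasing, all iterates are regular, and hence feasible. In each $x^k$ and $y^k$, the last coordinate exceeds the norm of the remaining ones. Any two of these vectors therefore have a nonnegative inner product. □

Write $\Theta_N=\sum_{k<N}\theta_k$.

**Lemma 4.2.** *Under the assumptions of Lemma 4.1, let $N\ge1$.*

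(i) *If $\Theta_N>0$, there is a conic run in $\mathbb R^6$ with*

$$\|x^N\|\ge c\exp\Big(\frac{c^2\Theta_N^2}{4N}\Big)\|x^0\|.$$

(ii) *If $\theta_0\ge\dots\ge\theta_{N-1}>0$, there is a conic run in $\mathbb R^{4N+2}$ with*

$$\|x^k\|\ge\frac{c^3}{11}\Big(\sum_{j<N}\theta_j^2\Big)^{1/2}\|x^0\|\qquad\forall k\ge N.$$

*Proof.* For (i), apply (9) with $n=1$ and $\omega=c\Theta_N/(2N)$.

For (ii), take $\omega_j=c/\sqrt{j+1}$ and $\xi_j^0=\theta_j$ for $0\le j<N$. If $k<N$ and $\lfloor k/2\rfloor\le j\le k$, then (9) gives $|\xi_j^k|\ge e^{-2}\theta_k$. There are at least $(k+1)/2$ such indices $j$, and each has $\omega_j^2\ge c^2/(k+1)$. Hence

$$\|\Omega\xi^k\|\ge\frac{c\,\theta_k}{e^2\sqrt2}\ge\frac{c\,\theta_k}{11}.$$

By (9), $\zeta^k\ge(c^2/11)\sum_{j<N}\theta_j^2$ for all $k\ge N$. Finally, $\|x^0\|\le c^{-1}(\sum_{j<N}\theta_j^2)^{1/2}$. □

Both lemmas apply to any tail of the parameter sequences, with the same constants. The next lemma starts a conic run from within a larger problem. This lets us treat the anchor $x^0$, as well as large initial values of $\theta_k$.

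**Lemma 4.3.** *Let $\limsup\theta_k<\sqrt2-1$. In either mode, there is an index $m$ with the following property. For every conic run $\{X^k\}$ from time $m+1$ in a space $H$, there is an admissible problem on $\mathbb C\times H$, with $2L$ in place of $L$, that has a feasible orbit of Algorithm 3.2 with second component*

$$\varrho\prod_{j=m+1}^{k-1}(1-t_j)\,X^k\qquad(k>m)\tag{16}$$

*for some $\varrho>0$. In the unanchored mode, $\theta_m<\sqrt2-1$.*

*Proof.* First run the algorithm on the unconstrained problem $\chi\mapsto i\omega\chi$ in $\mathbb C$, from $\chi^0=1$. Its iterates and intermediate points are

$$\chi^{k+1}=t_k+(1-t_k)G_k\chi^k,\qquad\psi^k=(1-i\lambda_k\omega)\chi^k.$$

For small $\omega\in(0,L]$, Theorem 3.5 gives $\chi^k,\psi^k\to0$, and (7) gives $|G_k|\le1$ for large $k$. As polynomials in $\omega$, the numbers $\chi^k$ and $\psi^k$ have degrees $2k$ and $2k+1$. By avoiding countably many $\omega$, we make them all distinct and nonzero.

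Let $m$ maximize $|\psi^k|$, and put $\phi=\psi^m/|\psi^m|$. All the other points $\chi^k,\psi^k$ lie in the closed disk of radius $|\psi^m|$ and accumulate only at $0$. Hence there are $\tau,\delta>0$ such that $\langle\phi,\psi^m\rangle=\tau+\delta$, while $\langle\phi,\cdot\rangle\le\tau-\delta$ at all the other points.

In the unanchored mode, the inequalities $|\psi^{m+1}|\le|\psi^m|$ and $\lambda_{m+1}\ge\lambda_m$ give $|G_m|\le1$. So $\theta_m<\sqrt2-1$ by (7).

Now let $(F,C)$ be the problem of the conic run, and put $X^*=X^{m+1}$. With feasible set $\mathbb C\times C$, define

$$\widehat F(\chi,X)=(i\omega\chi,F(X))+\gamma\big(\langle\phi,\chi\rangle-\langle X^*,X\rangle-\tau\big)_+\,(\phi,-X^*).$$

The added term is the gradient of a convex function and vanishes at $0$. Thus $\widehat F$ is monotone, $\widehat F(0)=0$, and $\widehat F$ is $2L$-Lipschitz for small $\gamma>0$.

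Start from $x^0=(1,0)$. The added term vanishes at every evaluation before the one at $y^m=(\psi^m,0)$. Consequently,

$$x^{m+1}=(\chi^{m+1}-\varrho\phi,\ \varrho X^*),\qquad\varrho=(1-t_m)\lambda_m\gamma\delta.$$

We claim that, for small $\gamma$, the added term vanishes at all later evaluations. As long as it does, the first components differ from $\chi^k$ and $\psi^k$ by at most a fixed multiple of $\varrho$, because $|G_k|\le1$ eventually. Choose $\gamma$ so that this difference is below $\delta$. By homogeneity, the second components are positive multiples of the corresponding points of the conic run, with the factor in (16). Their inner products with $X^*$ are therefore nonnegative. So the argument of $(\cdot)_+$ is negative at the next evaluation, and the claim follows by induction. The orbit is feasible because $C$ is a cone. □

Since $L$ is arbitrary, we apply Lemma 4.3 with $L/2$ from now on.

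**Theorem 4.4.** *Consider the unanchored mode, with any $L>0$ and any positive, nondecreasing, bounded step sizes.*

(i) *If $\theta_k\equiv\theta>0$, some admissible problem of dimension at most six has a feasible orbit whose distance to the solution set grows at least geometrically.*

(ii) *If $\{\theta_k\}$ is nonincreasing and $\sum\theta_k^2=\infty$, some admissible problem in $\ell^2$ has a feasible orbit with $\|x^k\|\to\infty$.*

*Proof.* If $\lim\theta_k\ge\sqrt2-1$, then (7) gives $|G_k|^2\ge1+\ell^4\omega^4$. The plane rotation then proves (i), and its extension by zero proves (ii). So assume that $\lim\theta_k<\sqrt2-1$.

(i) Apply Lemma 4.1 with $n=1$ and $\omega=c\theta/2$. Then $|\xi^k|\ge e^{c^2\theta^2k/4}|\xi^0|$. Since $C$ is a cone, each solution of (8) satisfies $\langle F(x),x\rangle=0$, which forces $\eta=0$ and $s=0$. The first component of $F(x)$ must also vanish, so $\xi=0$. The distance from $x^k$ to the solution set is therefore at least $|\xi^k|$.

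(ii) Take $m$ from Lemma 4.3, so that $0<\theta_k\le\theta_m<\sqrt2-1$ for $k>m$. For each integer $r\ge1$, Lemma 4.2(ii) gives a conic run from time $m+1$ with $\|X^k\|\ge4^r\|X^{m+1}\|$ for all large $k$. Scale its initial point to have norm $2^{-r}$. The orthogonal sum of these runs is a conic run whose norm tends to infinity. Now apply Lemma 4.3. □

Theorems 3.4(i) and 4.4(ii) together give the main characterization.

**Corollary 4.5.** *Let $\lambda_k\equiv\lambda\in(0,1/L)$ and $t_k\equiv0$, and let $\theta_k\ge0$ be nonincreasing. For any choice of retractions, the following are equivalent.*

(i) *Algorithm 3.2 converges weakly to a solution, from every $x^0\in C$, for every solvable monotone $L$-Lipschitz problem $(VIP)$ in $\ell^2$.*

(ii) *All these orbits are bounded.*

(iii) $\sum\theta_k^2<\infty$.

We turn to the anchored method, and write $T_N=\sum_{k<N}t_k$.

**Theorem 4.6.** *Consider the anchored mode, with $L$ and $\{\lambda_k\}$ as in Theorem 4.4, and let $0\le\theta_k\le\bar\theta<\sqrt2-1$.*

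(i) *If $\theta_k\equiv\theta>0$, some admissible problem in $\mathbb R^8$ has a feasible orbit whose norm grows at least geometrically.*

(ii) *There is a constant $K$, depending only on $\lambda_0$, $\sup_k\lambda_k$, $L$ and $\bar\theta$, such that if*

$$\limsup_{N\to\infty}\frac{\Theta_N^2}{N\,T_N}>K,$$

*then some admissible problem in $\ell^2$ has an unbounded feasible orbit.*

*Proof.* Take $m$ from Lemma 4.3. Since $t_k\to0$ and $T_N\to\infty$,

$$\Pi_N:=\prod_{j=m+1}^{N-1}(1-t_j)=\exp\big(-(1+o(1))T_N\big).$$

For (i), start the run of Theorem 4.4(i) at time $m+1$. Its geometric growth survives in (16), because $T_N=o(N)$.

For (ii), put $K=4/c^2$. The hypothesis implies $\Theta_N\to\infty$. For each large $N$, Lemma 4.2(i) gives a conic run from time $m+1$ with

$$\frac{\Pi_N\|X^N\|}{\|X^{m+1}\|}\ge c\exp\Big((1+o(1))\frac{\Theta_N^2}{KN}-(1+o(1))T_N\Big).$$

The right side is unbounded in $N$. For each $r\ge1$, choose $N_r$ for which it exceeds $4^r$, and scale the corresponding initial point to have norm $2^{-r}$. Apply Lemma 4.3 to the orthogonal sum of these runs. By (16), $\|x^{N_r}\|\ge\varrho\,2^r$. □

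*Remark 4.7.* Each mapping constructed above is an orthogonal sum of uniformly Lipschitz mappings on finite-dimensional spaces, possibly plus a term that depends on one linear functional. It is therefore sequentially weakly continuous. So the examples satisfy assumptions $(\mathcal A_1)$–$(\mathcal A_3)$ of [6]. Theorem 4.6 thus applies to Algorithm 4.1 of [6], with its own anchor and step rule, when only the choice of $\theta_k$ is changed.

## 5. Examples

**Example 5.1.** If the retraction is omitted, the failure for constant parameters already occurs in a linear problem. Give the projection step and the correction separate weights:

$$y=P_C(x-\lambda F(x)),\qquad x^+=x+\alpha(y-x)+\beta\lambda(F(x)-F(y)),\qquad\beta\ne0.$$

The relaxed Tseng method has $\alpha=\beta$, whereas (1) has $(\alpha,\beta)=(1+\theta,1)$.

Normalize $\lambda=1$. Take $C=\mathbb C\times\{0\}$ and the skew mapping $F(\xi,\eta)=(i\omega\xi-b\eta,\ b\xi+ib\eta)$, where $b>0$ is as small as we like. The iteration matrix is

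$$\begin{pmatrix}1-i\alpha\omega-\beta\omega^2&b(\alpha-\beta-i\beta\omega)\\ i\beta b\omega&1-\Delta\end{pmatrix},\qquad\Delta=\alpha+\beta b^2-i\beta b.$$

At $\omega=0$, the eigenvalue $1$ is simple. For small real $\omega$, it becomes

$$1+i\omega\Big(-\alpha+\frac{(\alpha-\beta)\beta b^2}{\Delta}\Big)+O(\omega^2).$$

Since $\Delta\notin\mathbb R$, the coefficient of $\omega$ has a nonzero real part whenever $\alpha\ne\beta$. For one sign of $\omega$, the eigenvalue then has modulus greater than one. So any mismatch between the two weights produces divergence in $\mathbb R^4$, at every step size.

**Example 5.2.** Consider the anchored method for solvable monotone $L$-Lipschitz problems, with a constant step $\lambda$ and $\nu=\lambda L\in(0,1)$. Let

$$t_k=(k+2)^{-\beta},\qquad\theta_k=\min\{2/5,\ \gamma(k+2)^{-a}\},$$

where $0<\beta\le1$, $a\ge0$ and $\gamma>0$. The conditions of [6] require $a>1$. Theorems 3.4 and 4.6 give the following.

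| Parameters | Behavior |
|---|---|
| $a>\beta/2$ | strong convergence for every problem |
| $a=\beta/2$ and $\gamma^2<2(1-\nu^2)/\nu^2$ | strong convergence for every problem |
| $a=\beta/2$, $\beta<1$ and $\gamma$ large | an unbounded orbit in $\ell^2$ |
| $a<\beta/2$ | an unbounded orbit in $\ell^2$ |

Indeed, $\Theta_N^2/(NT_N)$ tends to $\gamma^2(1-\beta)/(1-\beta/2)^2$ in the third row, and to infinity in the fourth.

The critical exponent is therefore $\beta/2$, and for $\beta<1$ the threshold is $\sqrt{t_k}$ up to a constant factor. For $\beta=1$, a gap of order $\sqrt{\log k}$ remains. We obtain convergence for $\theta_k\sim\gamma k^{-1/2}$ with small $\gamma$, and divergence for $\theta_k\sim\gamma\sqrt{(\log k)/k}$ with large $\gamma$ and $\theta_k\le2/5$. We do not decide what happens between these two rates.
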